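\documentclass[12pt]{article}
\usepackage{latexsym,enumerate,amsmath,amssymb}
\newtheorem{Prop}{Proposition}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\FT}{{\mathcal F}_T}
\newcommand{\Ex}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill{$\Box$}\vspace{3mm}}

\title{How many points of a curve are needed to classify it?\\ Sequential rules for Gaussian models with triangular covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes rule for two equivalent Gaussian processes with triangular covariances is explicit, but it involves the whole trajectory. We ask how many values of a new curve must be read, on average, to come within $\eps$ of the Bayes error when the sites are chosen one after another. Either two readings reproduce the Bayes rule, or the answer is asymptotic to $\sqrt{2/27}\,K(\log 1/\eps)^{3/2}$, where $K$ is an explicit integral over the decision boundary. Thus an average budget of $N$ readings gives an excess error $\exp\{-(c+o(1))N^{2/3}\}$, whereas no selection of $N$ points does better than order $N^{-2}$.

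For homoscedastic models we also solve the problem in which the order of the sites is fixed beforehand. The cost is then $(K/6)(\log_2 1/\eps)^{3/2}$, about six per cent more, and it is attained by means of a sequence of de Bruijn and Erd\H{o}s.
\end{abstract}

\section{Introduction}\label{S1}

\noindent{\it The question. Notation}

Let $X$ be a random element of $C[0,1]$, with the supremum norm $\|\cdot\|$, and let $Y\in\{0,1\}$ be its label. We write $\mu_i$ for the law of $X$ given $Y=i$, $p=\PP\{Y=0\}\in(0,1)$ and $\eta(x)=\PP\{Y=1|X=x\}$. The Bayes rule is $g^*=\II_{\{\eta>1/2\}}$ and its error is $L^*$. Ba\'{\i}llo, Cuesta-Albertos and Cuevas (2010), using results of Varberg (1961) and J\o rsboe (1968), computed $g^*$ for Gaussian laws with ``triangular'' covariances $u_i(\min(t,t'))\,v_i(\max(t,t'))$, and built plug-in classifiers on their formula.

Their two families of examples differ in one respect. For Brownian motions with linear drift, $g^*$ uses only $x(0)$ and $x(1)$. For Ornstein-Uhlenbeck processes it uses $\int x$ and $\int x^2$, which no finite set of values determines. However, a classifier has to produce only one bit. How much of the curve does it really need to see?

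A {\it sequential rule} reads $X(t_1),X(t_2),\ldots$, where each site $t_k\in[0,1]$ is a measurable function of the previous readings. It stops after $\tau<\infty$ readings, $\tau$ being a stopping time, and returns a label $g$ based on what it has seen. It may also use a random element independent of $(X,Y)$, such as a training sample. Its excess error is $\Ex=\PP\{g\ne Y\}-L^*$. The object of this paper is
$$
N(\eps)=\inf\{\EE\tau:\ \Ex\le\eps\}.
$$
The mean $\EE\tau$ is the relevant cost when many curves are to be classified and each measurement has a price. Readings are exact and can be taken in any order, as when $t$ is a position or a wavelength.

\

\noindent{\it Earlier work}

In functional classification the measurement points are usually selected once, for all the curves; see Delaigle {\it et al.} (2012) and Berrendero {\it et al.} (2018). Wang {\it et al.} (2024) obtain minimax rates for discretely observed Gaussian curves with a given sampling frequency. The best $n$ fixed sites for estimating a weighted integral of a Brownian-type process were found by Sacks and Ylvisaker (1966); see also Ritter (1996). They follow the power $2/3$ of the weight and give an error of order $1/n$. For such linear estimation problems, sequential choice brings essentially nothing (Wasilkowski, 1986). For stochastic differential equations, M\"uller-Gronbach (2004) uses a pilot grid to estimate a path-dependent weight, an idea that we borrow. In his problem it improves the constant but not the order.

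When only the sign of a quantity is wanted, it pays to refine an approximation only while the sign is in doubt. This principle is known in Monte Carlo simulation as selective or adaptive refinement (Elfverson {\it et al.}, 2016; Haji-Ali {\it et al.}, 2022), and it is the closest precedent of our rules. It already suggests that a polylogarithmic cost should be possible here. Those papers give upper bounds for particular schemes, along a given hierarchy of approximations. We know of no earlier determination of the order of $N(\eps)$, or of a lower bound valid for all sequential rules.

\

\noindent{\it Contributions and outline}

Subsection \ref{S21} describes the model and a constant $K$ attached to its decision boundary. The main result, in Subsection \ref{S22}, gives the exact asymptotics of $N(\eps)$ for the whole family, heteroscedastic pairs included. Subsection \ref{S23} shows that the same order of cost is achieved with estimated coefficients. Section \ref{S3} deals with sites visited in a prescribed order, which leads to a sharp inequality for nested partitions. Section \ref{S4} contains examples. The longer proofs are in the Appendix.

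\section{The cost of approaching the Bayes rule}\label{S2}

\subsection{The model and its decision boundary}\label{S21}

The following assumption is in force throughout.

\begin{itemize}
\item[{\bf (T)}] For $i=0,1$, $\mu_i$ is Gaussian with mean $m_i$ and covariance $u_i(\min(t,t'))\,v_i(\max(t,t'))$, where $m_i,u_i,v_i\in C^2[0,1]$ and $v_i>0$. The function $a=u_i'v_i-u_iv_i'$ is positive and does not depend on $i$. Either $u_0(0),u_1(0)>0$, or $u_0(0)=u_1(0)=0$ and $m_0(0)=m_1(0)$.
\end{itemize}

Under $\mu_i$ the process can be written as $m_i+v_iW(u_i/v_i)$, with $W$ a Brownian motion. It is therefore a diffusion with local variance $a(t)$ and drift $c_i(t)+b_i(t)x$, where $b_i=v_i'/v_i$ and $c_i=m_i'-b_im_i$. Girsanov's theorem and an integration by parts show that the log-odds $\Lambda=\log(\eta/(1-\eta))$ have the form found in the papers quoted above:
\begin{equation}\label{Lambda}
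\Lambda(x)=Q(x(0),x(1))+\int_0^1\Big(\alpha(t)x(t)+\tfrac12\beta(t)x^2(t)\Big)dt .
\end{equation}
Here $Q$ is a polynomial of degree at most two, and $\alpha,\beta$ are the continuous functions
$$
\alpha=-\Big(\frac{c_1-c_0}{a}\Big)'-\frac{b_1c_1-b_0c_0}{a},\qquad
\beta=-\Big(\frac{b_1-b_0}{a}\Big)'-\frac{b_1^2-b_0^2}{a}.
$$
We write $\Lambda$ also for $\Lambda(X)$, and $\PP_0,\EE_0$ for probability and expectation given $Y=0$. The law of $X$ is $p(1+e^\Lambda)\mu_0$, and every rule satisfies
\begin{equation}\label{excess}
\Ex=\EE\big(|2\eta(X)-1|;\,g\ne g^*(X)\big)=p\,\EE_0\big(|e^\Lambda-1|;\,g\ne g^*(X)\big).
\end{equation}

If $g^*$ is almost surely constant, no reading is needed. If $\alpha\equiv\beta\equiv0$, two readings give $g^*$. In all other cases we call the model {\it regular}. Define
$$
j_x(t)=\big\{a(t)\,(\alpha(t)+\beta(t)x(t))^2\big\}^{1/3},\qquad J(x)=\int_0^1j_x(t)\,dt,\qquad s(x)=\frac{J(x)^{3/2}}{\sqrt{12}} .
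$$
Thus $j_x$ is proportional to the Sacks-Ylvisaker density for the linearization of $\Lambda$ at $x$, and $s(x)/n$ is the corresponding error with $n$ sites.

The measures in the next statement are surface measures of the kind studied by Airault and Malliavin (1988). In our case they can be constructed directly.

\begin{Prop}\label{Pnu}
In a regular model there are finite measures $\nu_y$, $y\in\mathbb R$, on $C[0,1]$ such that $(X,\Lambda)$ has law $\nu_y(dx)\,dy$, and $y\mapsto\nu_y(F)=\int F\,d\nu_y$ is finite and continuous for every continuous $F$ of polynomial growth. Moreover,
\begin{equation}\label{K}
K:=\nu_0(J^{3/2})=\lim_{w\downarrow0}\frac1{2w}\,\EE\big(J(X)^{3/2};\,|\Lambda|\le w\big)\in(0,\infty).
\end{equation}
\end{Prop}

\noindent{\sc Proof:} It is enough to construct the measures under $\PP_0$ and multiply them by $p(1+e^y)$. The Cameron-Martin space of $\mu_0$ contains the smooth functions with compact support in $(0,1)$.

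If $\beta\equiv0$, take such a function $e_1$, of unit norm, with $\theta=\int\alpha e_1\neq0$. Then $X=X'+\xi e_1$, with $\xi$ standard normal and independent of $X'$, and $\Lambda(X)=\Lambda(X')+\theta\xi$. The change of variable from $\xi$ to $y=\Lambda(X)$ gives measures with the required continuity and with positive mass. Since $J$ is a positive constant, (\ref{K}) follows.

Otherwise, replacing $\Lambda$ by $-\Lambda$ if necessary, suppose that $\beta>0$ on an interval $I$. Take smooth orthonormal $e_1,e_2,e_3$, supported inside $I$, which diagonalize the form $\int\beta x^2$. Write $X=X'+\sum\xi_ie_i$ as before. Completing squares,
$$
\Lambda(X)=\Lambda'+\sum_{i=1}^3\kappa_i(\xi_i-\zeta_i)^2,
$$
where the $\kappa_i>0$ are constants and $\Lambda',\zeta_i$ are continuous polynomials in $X'$. In polar coordinates, the integral of $F$ at level $y$ is
$$
\frac1{2\sqrt{\kappa_1\kappa_2\kappa_3}}\,\EE_0\Big[(y-\Lambda')_+^{1/2}\int_{\mathbb S^2}F\Big(X'+\sum_i\xi_i^{y,\theta}e_i\Big)\prod_i\varphi(\xi_i^{y,\theta})\,d\theta\Big],
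$$
where $\xi_i^{y,\theta}=\zeta_i+\theta_i\{(y-\Lambda')_+/\kappa_i\}^{1/2}$ and $\varphi$ is the standard normal density. This is continuous in $y$ by dominated convergence. As $g^*$ is not constant, $\Lambda$ takes both signs, so $\PP_0\{\Lambda'<0\}>0$. On that event $J$ vanishes for at most one $\theta$ at level $y=0$, because $J(x)=0$ forces $x=-\alpha/\beta$ on $I$. Hence $K>0$.\fin

In words, $K$ is the density of $\Lambda$ at zero multiplied by $\EE(J(X)^{3/2}|\Lambda=0)$.

\subsection{The optimal number of readings}\label{S22}

We first record what happens when the budget must be respected for every curve. This covers every method of variable selection.

\begin{Prop}\label{Pcap}
In a regular model there is $c>0$ such that, for all $n\ge1$, every sequential rule with $\tau\le n$ has $\Ex\ge c\,n^{-2}$.
\end{Prop}

So order $\eps^{-1/2}$ readings are unavoidable for some curves. The mean number can be far smaller.

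\begin{Theo}\label{Tmain}
In a regular model,
$$
N(\eps)\sim\sqrt{\frac2{27}}\;K\,\Big(\log\frac1\eps\Big)^{3/2}\qquad\mbox{as }\eps\to0 .
$$
Equivalently, the infimum of $\Ex$ over the rules with $\EE\tau\le N$ is
$$
\exp\Big\{-(3+o(1))\Big(\frac N{\sqrt2\,K}\Big)^{2/3}\Big\}\qquad\mbox{as }N\to\infty.
$$
\end{Theo}

In particular, under (T), either $g^*$ can be computed from two readings or no rule with $\EE\tau<\infty$ computes it.

Here is an informal explanation of the formula. Put $\ell=\log(1/\eps)$ and
\begin{equation}\label{z}
z(n)=\sqrt{2(\ell-2\log n)_+},\qquad\mbox{so that}\qquad\int_1^\infty z(n)\,\frac{dn}n=\frac{\sqrt2}3\,\ell^{3/2}.
\end{equation}
After $n$ well placed readings, $\Lambda$ is known up to a nearly normal error with standard deviation $s(X)/n$. The curves still in doubt have probability about $1/n$, and by (\ref{excess}) a mistake on one of them costs about $1/n$. Stopping at $z$ standard deviations from the boundary thus costs about $n^{-2}e^{-z^2/2}$, which equals $\eps$ when $z=z(n)$. This suggests $\PP\{\tau>n\}\approx2\nu_0(s)z(n)/n$, and the sum over $n$ is the stated value.

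This reasoning overlooks an obstacle. The sets of sites already read are nested, and nested sets cannot be optimal for all $n$ at once. Section \ref{S3} shows that the loss is real. The rule below avoids it by using a cheap grid to predict how many readings the curve will need, and then placing them all together.

For a finite set $T$ of sites, let $\FT$ be the information given by the readings, and put
\begin{eqnarray*}
&\hat X=\EE_0(X|\FT),\qquad M=\EE_0(\Lambda|\FT),\qquad D_T=1+\max_{t\in T}|X(t)|,&\\
&r=\min\big\{\EE_0((e^\Lambda-1)_+|\FT),\ \EE_0((1-e^\Lambda)_+|\FT)\big\}.&
\end{eqnarray*}
Fix $\delta\in(0,1/4)$ and a large $\ell$, and let $n_0=\lceil\ell^{5/4}\rceil$. The rule runs through the stages $n=n_0,2n_0,4n_0,\ldots$, and $T$ always denotes all the sites read so far.

\begin{itemize}
\item[]{\it Step 1.} Read $X$ at the points $i/n$, $0\le i\le n$, not yet visited. Stop if $r\le ne^{-\ell}$.
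\item[]{\it Step 2.} This step is taken only if $e^{\delta\ell}\le n\le e^{(1/2-\delta)\ell}$ and $|M|\ge\ell^{1/4}D_T/n$. Put
$$
q=j_{\hat X}+\delta D_T^{2/3},\qquad k=\Big\lceil\frac{z(n)+\delta\sqrt\ell}{\sqrt{12}\,|M|}\Big(\int_0^1q\Big)^{3/2}\Big\rceil .
$$
Read $X$ at the points that divide $[0,1]$ into $k$ intervals on which $q$ has equal integrals. Recompute $r$, and stop if $r\le ne^{-\ell}$.
\end{itemize}
On stopping, return $0$ if the first term attains the minimum in $r$, and $1$ otherwise. We shall prove that these rules attain the constant in Theorem \ref{Tmain} when $\ell\to\infty$ and then $\delta\to0$.

\subsection{Plug-in rules}\label{S23}

The lower bound in Theorem \ref{Tmain} applies to rules learned from data, but the rule just described uses the model. If the exact constant is given up, an estimate of $\Lambda$ is enough. Let $x_n$ be the polygonal interpolant of $X$ at the points $i/n$.

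\begin{Prop}\label{Pplug}
In a regular model, let $\tilde\Lambda$ satisfy $|\tilde\Lambda(x)-\Lambda(x)|\le\sqrt\eps\,(1+\|x\|)^2$ for all $x$, and let $\ell=\log(1/\eps)$. Read the grids $n=n_0,2n_0,\ldots$ until
$$
|\tilde\Lambda(x_n)|>A\sqrt\ell\,(1+\|x_n\|)/n\qquad\mbox{or}\qquad n\ge\eps^{-1/2},
$$
and return $\II_{\{\tilde\Lambda(x_n)>0\}}$. If the constant $A$ is large enough (depending on the model), then $\EE\tau=O(\ell^{3/2})$ and $\Ex=O(\eps\ell)$ as $\eps\to0$, uniformly in $\tilde\Lambda$.
\end{Prop}

Suppose, for instance, that $n_{\rm tr}$ training curves give estimators of $\alpha$, $\beta$ and the coefficients of $Q$ with uniform error $O_P(n_{\rm tr}^{-\gamma})$. Take $\eps=n_{\rm tr}^{-2\gamma}\log n_{\rm tr}$. With probability tending to one, the resulting classifier has excess error $O(n_{\rm tr}^{-2\gamma}\log^2n_{\rm tr})$ and reads on average $O(\log^{3/2}n_{\rm tr})$ values of each new curve. By Theorem \ref{Tmain}, this order of cost is necessary for any polynomial rate.

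\section{Reading in a prescribed order}\label{S3}

Let $N^\circ(\eps)$ be defined as $N(\eps)$, but using only rules whose sequence $t_1,t_2,\ldots$ is deterministic. The sequence may depend on $\eps$ and on the model, and $\tau$ still depends on the readings. We consider the case $\beta\equiv0$, which includes all pairs with a common covariance. Then $j_x=j$ does not depend on $x$, and one might expect that nothing is lost by fixing the sites. This is not so.

\begin{Theo}\label{Torder}
In a regular model with $\beta\equiv0$,
$$
N^\circ(\eps)\sim\frac K6\Big(\log_2\frac1\eps\Big)^{3/2},\qquad\mbox{and hence}\qquad\frac{N^\circ(\eps)}{N(\eps)}\to\varrho:=\Big(\frac3{8\log^32}\Big)^{1/2}=1.061\ldots
$$
\end{Theo}

For the upper bound we take as sites the quantiles of the density proportional to $j+\delta$, at the levels $\log_2(2i-1)$ modulo 1, $i=1,2,\ldots$ These levels form the sequence of de Bruijn and Erd\H{o}s (1949), who introduced it for extremal problems on the largest and smallest gaps. Its first $k$ terms agree, modulo 1, with the numbers $\log_2i$, $k\le i<2k$. They therefore cut $[0,1]$ into intervals of lengths $\log_2(1+1/i)$, and
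\begin{equation}\label{dBE}
\sum_{i=k}^{2k-1}\log_2^3(1+1/i)\sim\varrho^2/k^2 .
\end{equation}
Equal intervals would give $1/k^2$. The next result says that, in logarithmic average, nested partitions cannot improve on (\ref{dBE}). The proof tracks the entropy of the partition, a device familiar from interval splitting (Slud, 1978).

\begin{Prop}\label{Pnested}
For $k\ge1$ let $\pi_k$ be a probability vector with $k$ entries, all at most $A/k$. Suppose that $\pi_{k+1}$ arises from $\pi_k$ by splitting one entry into two nonnegative parts. Put $\gamma_k=(\sum_i\pi_{k,i}^3)^{1/2}$. Then, for a constant $C_A$ and all $k_1<k_2$,
$$
\sum_{k_1\le k<k_2}\gamma_k\ge\varrho\log(k_2/k_1)-C_A .
$$
\end{Prop}

\noindent{\sc Proof:} The entropy $H_k=-\sum_i\pi_{k,i}\log\pi_{k,i}$ lies between $\log(k/A)$ and $\log k$. If an entry $x$ is split in proportions $\theta$ and $1-\theta$, then
$$
3\theta(1-\theta)x^3=\gamma_k^2-\gamma_{k+1}^2\le2\gamma_k(\gamma_k-\gamma_{k+1}),
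$$
and $H_{k+1}-H_k$ is $x$ times the entropy of $(\theta,1-\theta)$. The latter is at most $(\log2)\{4\theta(1-\theta)\}^{1/\log4}$ (Tops\o e, 2001), hence at most $(\log2)\{4\theta(1-\theta)\}^{1/3}$. By the inequality of arithmetic and geometric means,
$$
H_{k+1}-H_k\le\Big(\frac{\gamma_k}\varrho\cdot\frac{k(\gamma_k-\gamma_{k+1})}\varrho\cdot\frac1k\Big)^{1/3}\le\frac13\Big(\frac{\gamma_k}\varrho+\frac{k(\gamma_k-\gamma_{k+1})}\varrho+\frac1k\Big).
$$
Add over $k_1\le k<k_2$. Since $\gamma_k\le A/k$, summation by parts gives $\sum k(\gamma_k-\gamma_{k+1})\le\sum\gamma_k+A$. Thus $\log(k_2/k_1)\le\frac2{3\varrho}\sum\gamma_k+\frac13\log(k_2/k_1)+O(1)$, as claimed.\fin

\section{Examples}\label{S4}

Let $p=1/2$, so that $g^*$ is not constant unless $\mu_0=\mu_1$. With a common covariance, $\Lambda$ is $N(\pm\Delta^2/2,\Delta^2)$ in the two populations, where $\Delta$ is the Cameron-Martin norm of $m_1-m_0$. Its density at zero is then $\varphi(\Delta/2)/\Delta$.

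\

\noindent{\it Brownian motion with a trend}

Consider $\sigma W$ against $m+\sigma W$, with $m(0)=0$. Then $\beta\equiv0$, $|\alpha|=|m''|/\sigma^2$ and $\Delta^2=\sigma^{-2}\int m'^2$. For linear $m$ one reading is enough. For any other $m\in C^2[0,1]$ both theorems apply, with
$$
K=\varphi(\Delta/2)\,\Big(\int_0^1|m''|^{2/3}\Big)^{3/2}\Big/\Big(\int_0^1m'^2\Big)^{1/2}.
$$

\noindent{\it Ornstein-Uhlenbeck models}

Let $dX=-\theta_i(X-\bar x_i)\,dt+\sqrt a\,dW$ and $X(0)=0$, with constants $\theta_i,a>0$. Then $\alpha=(\theta_1^2\bar x_1-\theta_0^2\bar x_0)/a$ and $\beta=(\theta_0^2-\theta_1^2)/a$, so any two distinct models of this type form a regular pair. If $\theta_0=\theta_1=\theta$, then $\Delta=\theta|\bar x_1-\bar x_0|/\sqrt a$ and $K=\theta\varphi(\Delta/2)$. The first Ornstein-Uhlenbeck pair simulated by Ba\'{\i}llo {\it et al.} (2010) has $\theta=1$, $a=2$ and $\bar x_1-\bar x_0=1$. For it, the coefficient of $(\log1/\eps)^{3/2}$ in Theorem \ref{Tmain} is $0.102$ to three decimals. This is a limiting value, and we make no claim about its accuracy for moderate $\eps$. If $\theta_0\ne\theta_1$, the density $j_x$ is proportional to $|x(t)+\alpha/\beta|^{2/3}$, so the sites of Step 2 follow the shape of the curve.

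\section{Appendix}

\noindent{\bf A.1 Preliminary estimates}

The model is regular throughout. The letters $c,C$ denote positive constants, which may depend on the model and, unless we say otherwise, on fixed parameters such as $\delta$ and $A$. Put $D=1+\|X\|$. By Proposition \ref{Pnu}, for each fixed $i\ge0$,
\begin{equation}\label{dens}
\EE(D^i;|\Lambda|\le w)\le Cw,\qquad\EE(D^i/|\Lambda|;\,w_1\le|\Lambda|\le w_2)\le C\log(w_2/w_1)
\end{equation}
for $w>0$ and $0<w_1\le w_2\le1$. If $F\ge0$ is bounded and continuous, then
\begin{equation}\label{band}
\PP\{|\Lambda|\le wF(X)\}=w\int\nu_{wy}\{F\ge|y|\}\,dy=2w\,\nu_0(F)+o(w),\qquad w\downarrow0,
\end{equation}
because $\nu_{wy}\to\nu_0$ weakly.

We pass between $\PP$ and $\PP_0$ as follows. Always $p\,\PP_0\le\PP$. For events determined by $X$ and the external randomization, $\PP\le4\PP_0$ on $\{|\Lambda|\le1\}$. Also $|\Lambda|\le CD^2$, so Fernique's theorem under $\mu_1$ gives $\EE_0e^{(1+c)\Lambda}<\infty$. By H\"older's inequality, any such event $E$ satisfies
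\begin{equation}\label{transfer}
\PP(E)\le C\,\PP_0(E)^c .
\end{equation}

A {\it design} is a finite set $T\supset\{0,1\}$ of sites produced by a sequential procedure, and $\FT$ includes the external randomization. Its {\it gaps} are the intervals $I$ between consecutive sites. We say that it has {\it mesh} $h$ if $h\le1/4$ is a deterministic upper bound for their lengths $|I|$. Each site, and the decision to stop, is a function of earlier readings. By induction on the number of readings, the law of $X$ given $\FT$ is therefore the same as if $T$ had been fixed.

Put $B=X-\hat X$. By (\ref{Lambda}), $U:=\Lambda-M=Z+R$, where
$$
Z=\int_0^1(\alpha+\beta\hat X)B,\qquad R=\frac12\int_0^1\beta\,\{B^2-\EE_0(B^2|\FT)\}.
$$
Under $\PP_0$ and given $\FT$, the restrictions of $B$ to the gaps are independent centered Gaussian bridges. So $Z$ is $N(0,V)$ with $V=\sum_I\sigma_I^2$, where $\sigma_I^2$ is the conditional variance of $\int_I(\alpha+\beta\hat X)B$.

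\begin{Lemm}\label{L1}
There are constants $C_0,C_1\ge1$ such that the following holds for every design of mesh $h$, with $S=\sqrt V+C_0h^{3/2}$.
\begin{enumerate}[{\bf a)}]
\item $S\le C_1D_Th$. Both $\xi=U/S$ and $\xi=R/(C_0h^{3/2})$ satisfy $\EE_0(e^{y\xi}|\FT)\le e^{y^2/2}$ for $|y|\le h^{-1/2}$. Hence $\PP_0\{|\xi|>y|\FT\}\le2e^{-y^2/2}$ for $0\le y\le h^{-1/2}$.
\item If $S\le1$, then $r\le2S$. If in addition $|M|\ge yS$ with $1\le y\le h^{-1/2}$, then $r\le Se^{-y^2/2}$.
\item Let $G_h$ be the event that the H\"older norm of order $1/4$ of $X$ is at most $h^{-1/20}$. Then $\PP(G_h^c)\le C\exp(-ch^{-1/10})$. There is a function $\omega(h)\to0$, not depending on the design, such that on $G_h$ we have $D-D_T\le\omega(h)$, $\|j_X-j_{\hat X}\|\le\omega(h)$ and, for every gap,
\begin{equation}\label{local}
\Big|(12\sigma_I^2)^{1/3}-\int_Ij_X\Big|\le\omega(h)D^{2/3}|I| .
\end{equation}
If $\beta\equiv0$, then (\ref{local}) holds everywhere, with $1$ in place of $D$.
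\end{enumerate}
\end{Lemm}

\noindent{\sc Proof:} Let $\rho=u_0/v_0$, so that $\rho'=a/v_0^2$. On a gap $I=[t_-,t_+]$, the function $(\hat X-m_0)/v_0$ is linear in $\rho$. In particular $\|\hat X\|\le CD_T$. For $t\le t'$ in $I$, the covariance of $B$ is
\begin{equation}\label{bridge}
v_0(t)v_0(t')\frac{(\rho(t)-\rho(t_-))(\rho(t_+)-\rho(t'))}{\rho(t_+)-\rho(t_-)}=(1+O(|I|))\,a(t_-)\frac{(t-t_-)(t_+-t')}{|I|}.
\end{equation}

{\bf a)} By (\ref{bridge}), $\sigma_I^2\le CD_T^2|I|^3$, which gives the bound on $S$. Diagonalizing on each gap, $R=\sum\kappa_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. The coefficients belonging to $I$ have sum of squares at most $C|I|^4$. Hence $\max|\kappa_i|\le Ch^2$ and $\sum\kappa_i^2\le Ch^3$. Since $\log\EE e^{t(\xi_i^2-1)}\le2t^2$ for $|t|\le1/4$, the claim for $R$ holds if $C_0$ is large. The variable $U/S$ is a convex combination of $Z/\sqrt V$ and $R/(C_0h^{3/2})$, so the claim for $U$ follows by convexity of the exponential.

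{\bf b)} For $t\ge1$ we have $(e^\Lambda-1)_+\le e^{t\Lambda}/t$ and $(1-e^\Lambda)_+\le e^{-t\Lambda}/t$. With $t=y/S$, part a) gives $r\le S\exp(y^2/2-y|M|/S)$. Both claims follow, the first with $y=1$.

{\bf c)} The bound on $\PP(G_h^c)$ is Fernique's theorem. On $G_h$, both $\|X-\hat X\|$ and the oscillation of $X$ on any gap are $O(h^{1/5})$. This gives the first two inequalities. By the uniform continuity of $\alpha$ and $\beta$, it also shows that $\alpha+\beta\hat X$ differs on $I$ by $o(1)D$ from the constant $\alpha(t)+\beta(t)X(t)$, for any $t\in I$. By (\ref{bridge}), $\int_IB$ has variance $(1+O(h))a(t)|I|^3/12$. Minkowski's inequality now yields
$$
\big|\sqrt{12}\,\sigma_I|I|^{-3/2}-j_X(t)^{3/2}\big|\le o(1)D,\qquad t\in I .
$$
Use $|x^{2/3}-y^{2/3}|\le|x-y|^{2/3}$ and integrate over $I$. If $\beta\equiv0$, the curve plays no part in this computation.\fin

If there are at most $k$ gaps, (\ref{local}) and H\"older's inequality give
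\begin{equation}\label{SY}
12k^2V\ge\Big(\sum_I(12\sigma_I^2)^{1/3}\Big)^3\ge\big(J(X)-\omega(h)D^{2/3}\big)_+^3\qquad\mbox{on }G_h .
\end{equation}
The next lemma shows that large errors remain unlikely among the curves close to the boundary, however the design is chosen.

\begin{Lemm}\label{L2}
For a design of mesh $h$, and for $0<w\le1\le d$ and $1\le y\le h^{-1/2}$,
$$
\PP\{|\Lambda|\le w,\ D\le d,\ |U|>yS\}\le C(w+ydh)e^{-y^2/2}+Ce^{-1/(2h)} .
$$
\end{Lemm}

\noindent{\sc Proof:} We may work under $\PP_0$. The event $E_t=\{|M|\le t,\,D_T\le d\}$ belongs to $\FT$, and $\PP_0\{|U|\le2S|\FT\}\ge1/2$. By (\ref{dens}),
$$
\PP_0(E_t)\le2\,\PP_0\{|\Lambda|\le t+2C_1dh\}\le C(t+dh).
$$
The event in the statement is covered by $\{|U|>h^{-1/2}S\}$ and the events
$$
E_{w+(y+i+1)C_1dh}\cap\{|U|>(y+i)S\},\qquad i=0,1,\ldots,\quad y+i\le h^{-1/2}.
$$
Condition on $\FT$, apply Lemma \ref{L1} a) and add.\fin

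\noindent{\bf A.2 Lower bounds}

For $\delta\in(0,1/4)$ let
$$
F_\delta(x)=(s(x)-2\delta)_+\min\{1,(1/\delta-1-\|x\|)_+\}.
$$
This function is bounded and continuous, and it increases to $s$ as $\delta\downarrow0$. By (\ref{SY}), if $h$ is small and there are at most $k$ gaps, then
\begin{equation}\label{Fd}
D\le1/\delta\quad\mbox{and}\quad k\sqrt V\ge F_\delta(X)+\delta\qquad\mbox{on }G_h\cap\{F_\delta(X)>0\}.
\end{equation}

\noindent{\sc Proof of Proposition \ref{Pcap}:} It suffices to treat large $n$. Add the points $i/n$ to the sites read by the rule. This gives a design of mesh $h=1/n$ with at most $2n$ gaps. Fix $\delta$ with $\nu_0(F_\delta)>0$. By (\ref{band}), the event $G_h\cap\{0<|\Lambda|\le F_\delta(X)/n\}$ has probability at least $c/n$. By Lemma \ref{L2} with a large fixed $y$, at least half of this probability remains if we also require $|U|\le yS$. In view of (\ref{Fd}), the event
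$$
\{\sqrt V\ge\delta/(2n),\ |M|\le C/n\}\in\FT
$$
has $\PP_0$-probability at least $c/n$. On it, $Z$ exceeds $(C+2)/n$ in the direction opposed to the decision $g$ with conditional probability bounded below. Also $\PP_0\{|R|>1/n|\FT\}\le2e^{-cn}$. Hence $\PP_0\{g\ne g^*(X),\,|\Lambda|\ge1/n\}\ge c/n$, and (\ref{excess}) gives the result.\fin

\begin{Lemm}\label{L3}
Fix $\delta\in(0,1/4)$ and $A\ge1$. Consider a rule with $\Ex\le e^{-\ell}$ and an integer $n\in[e^{\delta\ell},e^{(1/2-\delta)\ell}]$. Let $T$ be a design of mesh $A/n$ obtained by running the rule up to time $\min(\tau,n)$ and then reading further sites. Then, as $\ell\to\infty$,
$$
\PP\Big\{\tau\le n,\ D\le A,\ \sqrt V\ge\frac1{An},\ |\Lambda|\le(1-3\delta)z(n)\sqrt V\Big\}=o(1/n),
$$
uniformly in $n$, the rule and the design.
\end{Lemm}

\noindent{\sc Proof:} Write $z=z(n)$, so that $4\delta\ell\le z^2\le2\ell$ and $e^{z^2/2}=e^\ell/n^2$. On the event in the statement $|\Lambda|\le C\sqrt\ell/n$, so we may work under $\PP_0$. Let
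$$
E=\{\tau\le n,\ \sqrt V\ge1/(An),\ |M|\le(1-\delta)z\sqrt V\}\in\FT .
$$
On $E$ the decision is $\FT$-measurable. Suppose that $Z$ exceeds $((1-\delta)z+2)\sqrt V$ in the direction opposed to it, and that $|R|\le1/(An)$. Then $g\ne g^*(X)$ and $|\Lambda|\ge1/(An)$. If $\Phi$ is the normal distribution function, this has conditional probability at least
$$
\Phi(-(1-\delta)z-2)-2e^{-cn}\ge e^{-(1-\delta)z^2/2}
$$
for large $\ell$. By (\ref{excess}),
$$
\PP_0(E)\le Cn\,e^{-\ell+(1-\delta)z^2/2}=Ce^{-\delta z^2/2}/n=o(1/n).
$$
On the rest of the event in the statement, $|U|\ge|M|-|\Lambda|>2\delta z\sqrt V\ge\delta zS$. Lemma \ref{L2}, with $w=C\sqrt\ell/n$, $d=A$ and $y=\delta z$, shows that this part too has probability $o(1/n)$.\fin

\noindent{\sc Proof of Theorem \ref{Tmain}, lower bound:} Take a rule with $\Ex\le\eps=e^{-\ell}$ and $n$ as in Lemma \ref{L3}. Add a uniform grid with $\lceil\delta n\rceil$ gaps to its first $\min(\tau,n)$ sites. The resulting design has at most $(1+2\delta)n$ gaps. By (\ref{Fd}), Lemma \ref{L1} c) and Lemma \ref{L3} with $A=2/\delta$,
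\begin{eqnarray*}
\PP\{\tau>n\}&\ge&\PP\Big\{0<|\Lambda|\le\frac{1-3\delta}{1+2\delta}\,\frac{z(n)}n\,F_\delta(X)\Big\}-o(1/n)\\
&=&\Big(2\,\frac{1-3\delta}{1+2\delta}\,\nu_0(F_\delta)+o(1)\Big)\frac{z(n)}n,
\end{eqnarray*}
where the last step is (\ref{band}). The sum of $z(n)/n$ over this range of $n$ is asymptotic to $\frac{\sqrt2}3\{(1-2\delta)^{3/2}-(2\delta)^{3/2}\}\ell^{3/2}$. Since $\EE\tau=\sum_n\PP\{\tau>n\}$, letting $\ell\to\infty$ and then $\delta\to0$ gives
$$
\liminf_{\eps\to0}\frac{N(\eps)}{\ell^{3/2}}\ge\frac{2\sqrt2}3\,\nu_0(s)=\sqrt{\frac2{27}}\,K .
$$
\fin

\noindent{\sc Proof of Theorem \ref{Torder}, lower bound:} Let $1/\delta$ be an integer. Put $0$ and $1$ in front of the given sequence, and insert the successive terms of $\frac12,\frac14,\frac34,\frac18,\ldots$, one before each block of $1/\delta$ sites. The rule can be run on the new sequence with at most $(1+\delta)\tau+3$ readings. At the price of a factor $1+\delta$, we may thus assume that the first $n$ sites have mesh $A/n$. Here $A$ is any sufficiently large constant, depending on $\delta$ but not on the sequence.

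These sites determine $n-1$ gaps, if a repeated site is counted as creating a gap of length zero. Give each gap the mass $\int_Ij/J$. The resulting vectors $\pi_{n-1}$ satisfy the hypotheses of Proposition \ref{Pnested}, with a different constant. The variance $V=V_n$ is deterministic. By (\ref{local}), $12V_n=J^3\gamma_{n-1}^2+o(n^{-2})$. Since $\gamma_{n-1}\ge1/n$, we get $\sqrt{V_n}=(1+o(1))s\gamma_{n-1}$.

Now use Lemma \ref{L3}, and (\ref{band}) with $F(x)=\min\{1,(A-1-\|x\|)_+\}$. For $n$ in the range of the lemma,
$$
\PP\{\tau>n\}\ge\big(2(1-3\delta)\,s\,\nu_0(F)+o(1)\big)\,z(n)\,\gamma_{n-1}.
$$
As $z(n)$ decreases, Proposition \ref{Pnested} and summation by parts give $\sum z(n)\gamma_{n-1}\ge\varrho\sum z(n)/n-O(\sqrt\ell)$ over that range. Let $\ell\to\infty$, $A\to\infty$ and $\delta\to0$, in this order. We obtain the constant $\varrho\sqrt{2/27}\,K=K/(6\log^{3/2}2)$.\fin

\noindent{\bf A.3 Upper bounds}

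\noindent{\sc Proof of Theorem \ref{Tmain}, upper bound:} Consider the rule of Subsection \ref{S22}, and let $n_*$ be its last stage. When it stops, $r\le n_*e^{-\ell}\le\tau e^{-\ell}$. By (\ref{excess}),
\begin{equation}\label{cert}
\Ex=p\,\EE_0r\le e^{-\ell}\,\EE\tau .
\end{equation}
Put $s_\delta(x)=\{J(x)+\delta(1+\|x\|)^{2/3}\}^{3/2}/\sqrt{12}$. We shall show that
\begin{equation}\label{goal}
\limsup_{\ell\to\infty}\ \ell^{-3/2}\,\EE\tau\le2\nu_0(s_\delta)\Big(\frac{\sqrt2}3+\delta\Big)+C\delta,
\end{equation}
with $C$ independent of $\delta$. The theorem then follows by taking $\ell=\log(1/\eps)+2\log\log(1/\eps)$ and letting $\delta\to0$.

For the analysis, let the procedure go on after it has stopped, so that the designs of all stages are defined. Those of stage $n$ have mesh $1/n$. Write $\lambda=|\Lambda|$.

\vspace{2mm}
\noindent{\it A crude bound.} As $r\le1$, we have $n_*\le2e^\ell$. As $(\int q)^{3/2}\le CD_T$, Step 2 of stage $n$ takes $k\le C\ell^{1/4}n$ readings. Thus
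\begin{equation}\label{tau}
\tau\le n_*+1+C\ell^{1/4}\min\{n_*,e^{(1/2-\delta)\ell}\}\,\II_{\{n_*\ge e^{\delta\ell}\}}\le Ce^\ell .
\end{equation}
Let $\Omega$ be the event that $D\le\ell$, that $G_h$ holds for $h=e^{-\delta\ell}$ (hence for all smaller $h$), and that $|U|\le C_2\sqrt\ell\,S$ after Step 1 of every stage $n\le2e^\ell$. By Fernique's theorem, Lemma \ref{L1} and (\ref{transfer}), $\PP(\Omega^c)=o(e^{-\ell})$ for a large $C_2$ depending only on the model. So $\Omega^c$ contributes $o(1)$ to $\EE\tau$.

On $\Omega$ we have $S\le C_1\ell/n\le1$. By Lemma \ref{L1} b), the test in Step 1 succeeds if $\lambda\ge(C_2+2)C_1\sqrt\ell\,D/n$, and also if $n^2\ge2C_1\ell e^\ell$. Therefore, with $C$ independent of $\delta$,
\begin{equation}\label{crude}
n_*\le\max\big\{n_0,\ C\sqrt\ell\,\min(D/\lambda,e^{\ell/2})\big\}\qquad\mbox{on }\Omega .
\end{equation}

\noindent{\it Very small and large values of $\lambda$.} Let $\lambda_-=\ell^2e^{-(1/2-\delta)\ell}$, $\lambda_+=\ell^{-2}e^{-\delta\ell}$ and $\Omega'=\Omega\cap\{\lambda_-\le\lambda\le\lambda_+\}$. By (\ref{dens}) and (\ref{crude}),
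$$
\EE(n_*;\Omega\setminus\Omega')\le n_0+C\sqrt\ell\,\big\{1+\log(1/\lambda_+)+\log(\lambda_-e^{\ell/2})\big\}\le C\delta\ell^{3/2}+o(\ell^{3/2}).
$$
On $\Omega$, the term of (\ref{tau}) due to Step 2 is at most $C\ell^{3/4}\min(D/\lambda,e^{(1/2-\delta)\ell})$, and it vanishes unless $\lambda\le C\ell^{3/2}e^{-\delta\ell}$. By (\ref{dens}), its integral over $\Omega\setminus\Omega'$ is $O(\ell^{3/4}\log\ell)$.

\vspace{2mm}
\noindent{\it Inaccurate predictions.} On $\Omega'$, call the stage $n$ {\it critical} if $\ell^{-2}\le n\lambda\le\ell^2$. Critical stages lie in $[e^{\delta\ell},e^{(1/2-\delta)\ell}]$. Let $E_n\subset\Omega'$ be the event that $n$ is critical and $|U|>\ell^{1/8}S$ after one of its two steps. Lemma \ref{L2}, with $w=\ell^2/n$ and $d=\ell$, gives
$$
\PP(E_n)\le C\ell^2n^{-1}\exp(-\ell^{1/4}/2).
$$
On $E_n$ we have $\tau\le C\ell^4n$, by (\ref{tau}) and (\ref{crude}). There are $O(\ell)$ stages to consider, so $\bigcup E_n$ contributes $o(1)$ to $\EE\tau$.

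\vspace{2mm}
\noindent{\it The main term.} We now work on $\Omega'\setminus\bigcup E_n$, where all the $o(1)$ terms below are uniform. Some stage satisfies $2\ell^{1/4}D\le n\lambda\le4\ell^{1/4}D$. It is critical, and Step 2 is taken there because $|M|\ge\lambda-C_1\ell^{1/8}D/n\ge\ell^{1/4}D/n$. From now on let $n$ be the first critical stage at which Step 2 is taken, so that $n\le4\ell^{1/4}D/\lambda$. We claim that the test at the end of that step succeeds.

Mark with primes the quantities computed after the step. By Lemma \ref{L1} c), $D\le2D_T$, and hence
$$
\max(|U|,|U'|)\le C_1\ell^{1/8}D/n\le2C_1\ell^{-1/8}|M| .
$$
Thus $|M|$ and $|M'|$ are both $(1+o(1))\lambda$. For large $\ell$, Lemma \ref{L1} c) also gives $(12\sigma_I^2)^{1/3}\le\int_Iq$ for every gap of the new design. Each such gap has $\int_Iq\le k^{-1}\int_0^1q$. Therefore
$$
\sqrt{V'}\le\frac{(\int q)^{3/2}}{\sqrt{12}\,k}\le\frac{|M|}{z(n)+\delta\sqrt\ell}.
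$$
Moreover $n^{-3/2}=o(|M|/\sqrt\ell)$, since $|M|\ge1/n$ and $n\ge e^{\delta\ell}$. It follows that $|M'|\ge(z(n)+\delta\sqrt\ell/2)S'$. By Lemma \ref{L1} b),
$$
r'\le\frac{C_1\ell}n\,e^{-z(n)^2/2-\delta^2\ell/8}=C_1\ell e^{-\delta^2\ell/8}\,ne^{-\ell}\le ne^{-\ell},
$$
which proves the claim.

Every earlier Step 2 belongs to a stage below $\ell^{-2}/\lambda$, so together they take at most $1/\lambda$ readings. Hence $\tau\le k+C\ell^{1/4}D/\lambda$. We also have $(\int q)^{3/2}/\sqrt{12}\le(1+o(1))s_\delta(X)$, $s_\delta(X)\ge cD$ and $z(n)\le z(1/\lambda)+C\sqrt{\log\ell}$. For large $\ell$ this gives
$$
\tau\le\big(z(1/\lambda)+2\delta\sqrt\ell\big)\,s_\delta(X)/\lambda .
$$
By Proposition \ref{Pnu} and (\ref{z}), the integral of the right-hand side over $\Omega'$ is at most
$$
(2+o(1))\,\nu_0(s_\delta)\int_{\lambda_-}^{\lambda_+}\big(z(1/y)+2\delta\sqrt\ell\big)\frac{dy}y\le(2+o(1))\,\nu_0(s_\delta)\Big(\frac{\sqrt2}3+\delta\Big)\ell^{3/2}.
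$$
This establishes (\ref{goal}).\fin

\noindent{\sc Proof of Theorem \ref{Torder}, upper bound:} Read $X(1)$ and then the sites described in Section \ref{S3}, the first of which is $0$. After $k+1$ readings the mesh is $A/k$, for a constant $A$ depending on $\delta$. By (\ref{dBE}) and (\ref{local}), the deterministic quantity $S=S_k$ satisfies
$$
S_k\le(1+o(1))\,\frac{\varrho\,(J+\delta)^{3/2}}{\sqrt{12}\,k}.
$$
Stop at the first $k\ge n_0$ with $r\le ke^{-\ell}$, and decide as before. Then (\ref{cert}) holds, and $\tau\le Ce^{\ell/2}$ because $r\le2S_k$.

By Lemma \ref{L1} b), if the rule goes beyond $k\ge n_0$, then $|M|<(z(k)+\delta\sqrt\ell)S_k$. In that case either $|\Lambda|\le(z(k)+2\delta\sqrt\ell)S_k$ or $|U|>\delta\sqrt\ell\,S_k$. To bound the second possibility, discard the event $\{D>\ell\}\cup\{|U|>C_2\sqrt\ell\,S_k\}$, of probability $o(e^{-\ell})$. On what remains $|\Lambda|\le C\sqrt\ell/k$, so Lemma \ref{L2} bounds its probability by $o(1/k)$. Hence, by (\ref{band}),
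$$
\PP\{\tau>k+1\}\le(2+o(1))\,\nu_0(1)\big(z(k)+2\delta\sqrt\ell\big)S_k+o(1/k),
$$
uniformly for $n_0\le k\le Ce^{\ell/2}$. Adding over $k$,
$$
\limsup_{\ell\to\infty}\ \ell^{-3/2}\,\EE\tau\le2\varrho\,\nu_0(1)\,\frac{(J+\delta)^{3/2}}{\sqrt{12}}\Big(\frac{\sqrt2}3+\delta\Big).
$$
This tends to $\varrho\sqrt{2/27}\,K$ as $\delta\to0$. Choose $\ell$ as in the previous proof.\fin

\noindent{\sc Proof of Proposition \ref{Pplug}:} Let $T$ be the grid of stage $n$, so that $D_T=1+\|x_n\|$. The description of $\hat X$ in the proof of Lemma \ref{L1} gives $\|x_n-\hat X\|\le CD_T/n$, and (\ref{bridge}) gives $|M-\Lambda(\hat X)|\le C/n$. All stages have $\sqrt\eps\le2/n$. Therefore $|\tilde\Lambda(x_n)-M|\le CD_T^2/n$.

Outside an event of probability $o(\eps)$ we have $D\le C\sqrt\ell$, and $|U|\le C\sqrt\ell\,S$ at all stages. If $A$ is large, it follows that
$$
|\tilde\Lambda(x_n)-\Lambda(X)|\le A\sqrt\ell\,D_T/n\qquad\mbox{at all stages.}
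$$
The first stopping criterion then yields $g^*(X)$, and it is met as soon as $|\Lambda|>2A\sqrt\ell\,D/n$. Thus $\tau\le n_0+1+C\min(\sqrt\ell\,D/|\Lambda|,\eps^{-1/2})$. Since always $\tau\le C\eps^{-1/2}$, (\ref{dens}) gives $\EE\tau=O(\ell^{3/2})$.

Outside the same exceptional event, $g\ne g^*(X)$ implies $|\Lambda|\le wD$, where $w=2A\sqrt{\eps\ell}$. As $|2\eta-1|\le|\Lambda|$, (\ref{excess}) and Proposition \ref{Pnu} give
$$
\Ex\le w\,\PP\{|\Lambda|\le w\}+w^3\,\EE(D^3/\Lambda^2;\,|\Lambda|>w)+o(\eps)=O(w^2).
$$
\fin

\noindent{\bf\large References}

\begin{list}{}{\itemsep=-1mm \leftmargin=5mm \itemindent=-5mm}
\item Airault, H. and Malliavin, P. (1988). Int\'egration g\'eom\'etrique sur l'espace de Wiener. {\em Bull. Sci. Math.} {\bf 112}, 3--52.
\item Ba\'{\i}llo, A., Cuesta-Albertos, J.A. and Cuevas, A. (2010). Supervised classification for a family of Gaussian functional models. arXiv:1004.5031.
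\item Berrendero, J.R., Cuevas, A. and Torrecilla, J.L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. {\em J. Amer. Statist. Assoc.} {\bf 113}, 1210--1218.
\item de Bruijn, N.G. and Erd\H{o}s, P. (1949). Sequences of points on a circle. {\em Indag. Math.} {\bf 11}, 46--49.
\item Delaigle, A., Hall, P. and Bathia, N. (2012). Componentwise classification and clustering of functional data. {\em Biometrika} {\bf 99}, 299--313.
\item Elfverson, D., Hellman, F. and M\aa lqvist, A. (2016). A multilevel Monte Carlo method for computing failure probabilities. {\em SIAM/ASA J. Uncertain. Quantif.} {\bf 4}, 312--330.
\item Haji-Ali, A.-L., Spence, J. and Teckentrup, A. (2022). Adaptive multilevel Monte Carlo for probabilities. {\em SIAM J. Numer. Anal.} {\bf 60}, 2125--2149. arXiv:2107.09148.
\item J\o rsboe, O.G. (1968). {\em Equivalence or Singularity of Gaussian Measures on Function Spaces}. Matematisk Institut, Aarhus Universitet.
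\item M\"uller-Gronbach, T. (2004). Optimal pointwise approximation of SDEs based on Brownian motion at discrete points. {\em Ann. Appl. Probab.} {\bf 14}, 1605--1642.
\item Ritter, K. (1996). Asymptotic optimality of regular sequence designs. {\em Ann. Statist.} {\bf 24}, 2081--2096.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\em Ann. Math. Statist.} {\bf 37}, 66--89.
\item Slud, E. (1978). Entropy and maximal spacings for random partitions. {\em Z. Wahrsch. Verw. Gebiete} {\bf 41}, 341--352.
\item Tops\o e, F. (2001). Bounds for entropy and divergence for distributions over a two-element set. {\em J. Inequal. Pure Appl. Math.} {\bf 2}, Article 25.
\item Varberg, D.E. (1961). On equivalence of Gaussian measures. {\em Pacific J. Math.} {\bf 11}, 751--762.
\item Wang, S., Shang, Z., Cao, G. and Liu, J.S. (2024). Optimal classification for functional data. {\em Statist. Sinica} {\bf 34}, 1545--1564.
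\item Wasilkowski, G.W. (1986). Information of varying cardinality. {\em J. Complexity} {\bf 2}, 204--228.
\end{list}

\end{document}
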